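# The sharp rate of hierarchical training of neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feischl, Rieder, and Zehetgruber train a neural network by repeatedly attaching small subnetworks. Assume that each iterate can be corrected to accuracy $\varepsilon$ by a network with stability constant $L$ whose size is $O(\varepsilon^{-\beta})$ plus $\delta$ times the size of the iterate. They prove ${\rm loss}\lesssim\#{\rm parameters}^{-1/\widetilde\beta}$ with an exponent $\widetilde\beta$ that is unbounded in $L$ and $\delta$. We show that the sharp exponent is $\max\{\beta,\min\{1,L^2\delta\}\}$. In particular, no rate is lost for $\beta>1$. For $\beta<1$, we prove that avoiding the loss of rate is NP-hard. With one skip connection per subnetwork, the algorithm matches every algebraic rate of anisotropic piecewise affine approximation, without any stability assumption.

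## 1. Introduction

Approximation theory often guarantees that a small neural network fits given data, but it rarely explains how to find that network. For adaptive finite elements, the corresponding problem is solved: local refinement reproduces the rate of the best meshes without knowing this rate [4].

Feischl, Rieder, and Zehetgruber [10] transfer this viewpoint to training. Their algorithm enlarges the network by one small *block* at a time, chosen to correlate maximally with the residual. Their hypothesis involves an approximation rate $1/\beta$, a stability constant $L$, and a number $\delta$ that measures the cost of undoing earlier iterations. Their main result [10, Theorem 3.10] bounds the loss by $\#{\rm parameters}^{-1/\widetilde\beta}$, up to a constant, where

$$
\widetilde\beta=\max\Big\{\beta,\frac{\log(1+LC_{\rm desc}\delta)+\delta}{|\log\kappa|}\Big\},\qquad C_{\rm desc}=1+\frac{8L^2|\log\kappa|}{(1-\kappa)^2},
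\tag{1.1}
$$

and $\frac{\sqrt5-1}{2}<\kappa<1$ is a parameter of the algorithm.

The most natural case is $\delta=1$, which arises by subtracting the current iterate from a good network. For $\delta=1$ and $L\ge1$, however, (1.1) gives $\widetilde\beta>8$, and the guaranteed rate tends to zero as $L$ grows. Whether the existence of good networks suffices for the full rate is left open in [10, Section 4.1].

This work determines how much of the loss of rate is real. The answer is the exponent

$$
\beta^\star:=\max\{\beta,\min\{1,L^2\delta\}\}.
$$

### 1.1. Contributions of this work

- We improve (1.1) for the same algorithm under the same hypothesis, and we admit all $0<\kappa<1$ (Theorem 3.2). A suitable $\kappa$ gives the full rate $1/\beta$ whenever $\beta>\min\{1,L^2\delta\}$, and any rate below $1/\beta^\star$ otherwise (Corollary 3.3).

- We prove a matching lower bound for all $L\geq1$ and $\delta>0$. It applies to every deterministic method that grows the network by maximizing correlations (Theorem 4.2). For $L^2\delta\ge2$, it persists under coarsening (Proposition 4.5).

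- For $\delta=1$ and $L>\sqrt2$, no polynomial-time algorithm that outputs sums of blocks satisfies our size bound with an exponent below one, unless ${\rm P}={\rm NP}$ (Corollary 4.7). Under the stability assumption of [10, Corollary 3.11], the open question above thus has a positive answer for $\beta>1$ and a negative answer for $\beta<1$.

- If new blocks receive the output of the current network as an additional input, the algorithm attains the best rate of piecewise affine approximation on arbitrary simplicial meshes, for every $\beta>0$ (Theorem 5.1).

Sharpness refers to the exponent. We do not decide in general whether the endpoint $\beta^\star$ is attained when $\beta\le\min\{1,L^2\delta\}$. The lower bounds use the linear operator that [10] allows in the loss.

### 1.2. Other approaches and related work

The inner loop of the algorithm is a rescaled greedy method [16], and our one-step estimate is the classical one of [8, 2]. If the increments between near-best networks are stable, the interpolation results of [2] already give the full rate for the orthogonal greedy algorithm when $\beta>1$. The hypothesis of [10] concerns only corrections of the iterates and does not provide such increments. Faster greedy rates are known under entropy conditions [17] and under restricted isometry or related conditions on the dictionary [6, 18]. None of these is assumed here.

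The pure and the orthogonal greedy algorithm can have squared error of order $1/t$ after $t$ steps, even for a two-term target [8, 5]. Similar sparsity bounds are known for conditional gradient methods [13]. Theorem 4.2 covers a whole class of methods, keeps all residuals stably correctable, and identifies the dependence on $L^2\delta$. Its proof uses the resisting oracle technique of [15].

Hardness of sparse regression without stability is shown in [11]. The recent work [14] proves a barrier in terms of the restricted condition number under a small-set expansion hypothesis. Our reduction starts from exact covers with heavily weighted constraints, as in [1]. The additional difficulty is to make *every* residual satisfy the stability inequality with an absolute constant.

Feeding earlier outputs into new units goes back to cascade correlation [9]. Overwriting a predictor on a subset of the data is the update of [19, 12]. For anisotropic mesh refinement, see the survey [7].

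## 2. Notation and Definitions

### 2.1. Loss function, blocks, and stability

We use the setting of [10] with activation $\phi(x)=\max\{x,0\}$. The activation plays no role in Section 3. Given data $x_1,\dots,x_n\in\mathbb R^{w_0}$ and responses $y\in\mathbb R^n$, the loss of a network $F$ is

$$
\mathcal L(F):=|y-HF|^2 .
$$

Here, $|\cdot|$ is induced by a positive semidefinite inner product, and $F\mapsto HF\in\mathbb R^n$ is linear. Examples are the values of $F$, or of a differential or difference operator applied to $F$, at the data points.

We fix a small architecture $\chi^\star$, that is, a list of layer widths, and call its realizations *blocks*. The *size* $s(F)$ is the number of parameters of $F$ in units of $\#\chi^\star$, the number of parameters of a block. As in [10], attaching a block increases the size by one.

Let $\mathcal D$ be the symmetric set of all vectors $Hg/|Hg|$, where $g$ is a block with $|Hg|\ne0$. Define

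$$
\|z\|_*:=\sup_{d\in\mathcal D}z\cdot d,\qquad
\|v\|_{\mathcal D}:=\inf\{V\ge0:\ z\cdot v\le V\|z\|_*\text{ for all }z\}.
$$

The functional $\|\cdot\|_{\mathcal D}$ is subadditive, and $\|\sum_jc_jd_j\|_{\mathcal D}\le\sum_j|c_j|$ for $d_j\in\mathcal D$. In this notation, [10, Assumption 3.1] for a network $G$ is the inverse estimate

$$
\|HG\|_{\mathcal D}\le L\sqrt{s(G)}\,|HG|. \tag{2.1}
$$

Following [10, Definition 3.4], we call a sum of blocks $G=\sum_jg_j$ *$L$-stable* if

$$
\Big|\sum_j\alpha_jHg_j\Big|\le L\max_j|\alpha_j|\,|HG|\quad\text{for all real }\alpha_j.
$$

Averaging over signs gives $\sum_j|Hg_j|^2\le L^2|HG|^2$. Hence stability implies (2.1).

### 2.2. Hierarchical algorithm and approximability

Let $\mathcal L_0>0$ be the loss of the initial network. We recall the algorithm of [10], without its restriction on $\kappa$.

**Algorithm 2.1.** Input: an initial network and $0<\kappa<1$. For $\ell=0,1,\dots$, while the loss is positive:

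1. Optimize the current weights without increasing the loss. Call the result $F_\ell$ and set $E_0:=0$.
2. For $j=0,1,\dots$, with $r_j:=y-H(F_\ell+E_j)$:
   - (a) Find a block $g$ with $|Hg|=1$ and $r_j\cdot Hg=\|r_j\|_*$.
   - (b) Optimize the weights of $E_j+(r_j\cdot Hg)g$ without increasing the loss, and rescale the result optimally. This gives $E_{j+1}$ with $r_{j+1}\cdot HE_{j+1}=0$.
   - (c) If $\mathcal L(F_\ell+E_{j+1})\le\kappa\mathcal L(F_\ell)$, leave the inner loop with the network $F_\ell+E_{j+1}$.

If the search in Step (2a) only reaches $\theta\|r_j\|_*$ for some fixed $\theta>0$, the results of Section 3 hold with $L/\theta$ in place of $L$.

**Definition 2.2.** Let $\beta,L>0$, $\delta\ge0$, and $M\ge1$. A network $F$ is *correctable* if, for every $0<\varepsilon\le1$, some network $G$ satisfies (2.1) and

$$
\mathcal L(F+G)\le\varepsilon\mathcal L_0,\qquad s(G)\le M\varepsilon^{-\beta}+\delta s(F).
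$$

The hypothesis of [10, Theorem 3.10] is correctability of the iterates. It is stated there for $\varepsilon=2^{-k}$, which changes $M$ by at most a factor $2^\beta$. We have made two conventions of the proof in [10] explicit: the hypothesis is applied after Step (1), and Step (2b) is at least as good as a line search.

## 3. Hierarchical training with the sharp exponent

### 3.1. Analysis of the inner loop

The analysis in [10] needs $\kappa$ close to one so that a correction of $F_\ell$ still reduces the loss of the later inner iterates. Testing the correction against the current residual avoids this restriction.

**Lemma 3.1.** *Let $a:=\mathcal L(F_\ell)>0$ and $0<\eta<1$. Let $G$ satisfy (2.1) and $\mathcal L(F_\ell+G)\le\eta^2\kappa a$. Then the number of blocks attached in Step (2) is at most*

$$
1+\Big(\frac{1+\eta}{1-\eta}\Big)^2L^2(\kappa^{-1}-1)\,s(G).
$$

*Proof.* The triangle inequality and (2.1) give

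$$
V:=\|HG\|_{\mathcal D}\le(1+\eta)L\sqrt{s(G)\,a}.
$$

Set $b_j:=|r_j|^2$. We have $r_0=r_j+HE_j$ and $r_j\cdot HE_j=0$. As long as $b_j>\kappa a$, it follows that

$$
b_j=r_j\cdot HG+r_j\cdot(r_0-HG)\le V\|r_j\|_*+\eta b_j.
$$

In particular, $V>0$. With $c:=(1-\eta)^2/V^2$, Step (2b) yields

$$
b_{j+1}\le b_j-\|r_j\|_*^2\le b_j-cb_j^2 .
$$

If $b_J>\kappa a$, then $b_{j+1}^{-1}-b_j^{-1}\ge c$ for all $j<J$. Summation gives $cJ<(\kappa^{-1}-1)/a$, and the bound on $V$ implies the claim. ∎

### 3.2. The convergence rate

Define

$$
\lambda:=L^2\delta,\qquad \beta_\kappa:=\frac{\log\big(1+\lambda(\kappa^{-1}-1)\big)}{|\log\kappa|}.
$$

**Theorem 3.2.** *Let $\gamma\ge\max\{\beta,\beta_\kappa\}$, excluding only the case $\gamma=\beta=\beta_\kappa$. If $F_0,\dots,F_\ell$ are correctable and have positive loss, then*

$$
s(F_{\ell+1})\le C\,(M+s(F_0))\Big(\frac{\mathcal L_0}{\mathcal L(F_\ell)}\Big)^{\gamma}, \tag{3.1}
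$$

*where $C\geq1$ depends only on $\beta,\gamma,\kappa,L,\delta$. If all $F_\ell$ are correctable, then for each $0<\varepsilon\le1$ the algorithm produces a network $F$ with*

$$
\mathcal L(F)\le\varepsilon\mathcal L_0\quad\text{and}\quad s(F)\le C\,(M+s(F_0))\,\varepsilon^{-\gamma}. \tag{3.2}
$$

*Proof.* Write $s_k:=s(F_k)$ and $a_k:=\mathcal L(F_k)/\mathcal L_0$. Then $a_0\le1$ and $a_{k+1}\le\kappa a_k$. Let $0<\eta_k\le1/2$ and $\theta_k:=(1+\eta_k)^2/(1-\eta_k)^2\le9$. We apply Lemma 3.1 to the correction of $F_k$ with accuracy $\varepsilon=\eta_k^2\kappa a_k$. This gives

$$
\begin{aligned}
s_{k+1}&\le s_k+1+\theta_kL^2(\kappa^{-1}-1)\big(M(\eta_k^2\kappa a_k)^{-\beta}+\delta s_k\big)\\
&\le\theta_k\kappa^{-\beta_\kappa}s_k+C_1M\eta_k^{-2\beta}a_k^{-\beta}
\end{aligned}
$$

with $C_1:=1+9L^2\kappa^{-1-\beta}$. Put $X_0:=s_0$ and $X_{k+1}:=s_{k+1}(\kappa a_k)^\gamma$. Since $s_ka_k^\gamma\le X_k$ and $a_k\le\kappa^k$, we obtain

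$$
X_{k+1}\le\theta_k\kappa^{\gamma-\beta_\kappa}X_k+C_1M\eta_k^{-2\beta}\kappa^{k(\gamma-\beta)}.
$$

If $\gamma>\beta_\kappa$, choose $\eta_k$ constant and so small that $\theta_k\kappa^{\gamma-\beta_\kappa}<1$. The recursion is then a contraction with a bounded inhomogeneous term.

Otherwise, $\gamma=\beta_\kappa>\beta$, and we choose $\eta_k=(k+2)^{-2}$. Then $\prod_k\theta_k$ and $\sum_k\eta_k^{-2\beta}\kappa^{k(\gamma-\beta)}$ are finite.

In both cases, $X_{\ell+1}\lesssim M+s_0$, which is (3.1). For (3.2), take $F=F_{\ell+1}$ for the last $\ell$ with $a_\ell>\varepsilon$, or $F=F_0$ if there is no such $\ell$. ∎

**Corollary 3.3.** *Let $\gamma\ge\beta$ and $\gamma>\min\{1,L^2\delta\}$. Then Theorem 3.2 applies for some $\kappa$ that depends only on $\gamma$ and $L^2\delta$. Moreover, (3.2) holds for all such $\gamma$ simultaneously for the orthogonal greedy algorithm, which starts from zero and refits all block coefficients by least squares after each search, provided its iterates are correctable.*

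*Proof.* If $\lambda=0$, then $\beta_\kappa=0$. Otherwise, $\beta_\kappa\to\lambda$ as $\kappa\to1$ and $\beta_\kappa\to1$ as $\kappa\to0$. Hence $\beta_\kappa<\gamma$ for some $\kappa$.

For the second statement, divide the iteration into stages that end as soon as the loss has dropped by this factor $\kappa$. Let $E_j$ be the difference between the current iterate and the first iterate of its stage. Each step attaches one block, $r_j\cdot HE_j=0$, and $|r_{j+1}|^2\le|r_j|^2-\|r_j\|_*^2$. These are the only properties of the inner loop used above. ∎

**Remark 3.4.** By (3.1), every network $F$ formed during the algorithm satisfies $\mathcal L(F)\lesssim s(F)^{-1/\gamma}$. For $L\ge1$, $\delta>0$, and every $\kappa$ allowed in [10], we have $LC_{\rm desc}>20L^3$ and $\kappa^{-1}-1<1$. Thus $\beta_\kappa$ is strictly smaller than the second entry in (1.1). For example, $L=\delta=1$ gives $\beta_\kappa=1$, whereas $\widetilde\beta>8$.

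**Remark 3.5.** Assume, as in [10, Corollary 3.11], that there are networks $G_\varepsilon$ of size at most $M\varepsilon^{-\beta}$ and loss at most $\varepsilon\mathcal L_0$ such that the differences $G_\varepsilon-F_\ell$ satisfy (2.1). Then the iterates are correctable with $\delta=1$. Corollary 3.3 gives the full rate $1/\beta$ for every $\beta>1$, however large $L$ is.

## 4. Optimality of the exponent

In this section, the norm is Euclidean, the initial network is zero, and $\chi^\star=(1,1,1)$. Sums of blocks are therefore shallow univariate networks. We first observe that this setting contains all finite dictionaries.

**Lemma 4.1.** *For non-zero $v_1,\dots,v_p\in\mathbb R^n$, define*

$$
HF:=\sum_{j=1}^p\big(F(2j-1)-2F(2j)+F(2j+1)\big)v_j .
$$

*Then the images of the blocks under $H$ are exactly the multiples of the $v_j$.*

*Proof.* A block has at most one kink. Its $j$-th second difference vanishes unless the kink lies in $(2j-1,2j+1)$, and these intervals are disjoint. Conversely, $c\,\phi(\cdot-2j)$ is mapped to $cv_j$. ∎

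### 4.1. A lower bound for all growth methods

A *growth method* is a deterministic algorithm that knows $y$ and accesses the blocks as follows. In step $t$, it chooses any $z_t\in\mathbb R^n$ and receives a maximizer $d\in\mathcal D$ of $z_t\cdot d$, together with its block. It then forms a linear combination $F^{(t)}$ of the blocks received so far, which counts as size $t$. We set $F^{(0)}=0$. This class contains the usual greedy algorithms, as well as Algorithm 2.1 when its optimizers act on the block coefficients.

**Theorem 4.2.** *Let $L\ge1$, $\delta>0$, and $\mu:=\min\{1,L^2\delta\}$. For every growth method and every $T\in\mathbb N$, there are a training problem with $\mathcal L_0=1$ and a choice of maximizers such that, for $0\le t\le T$:*

1. *There is an $L$-stable $G$ with $s(G)\le3+\delta t$ and $\mathcal L(F^{(t)}+G)=0$. In particular, $F^{(t)}$ is correctable with $M=3$ for every $\beta>0$.*
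2. *The loss satisfies $\mathcal L(F^{(t)})\ge(1+\mu t)^{-1/\mu}$.*

*Proof.* Fix $n\ge1+2T+(T+1)(3+\delta T)$, and let $y=e_0$ be a unit vector. We construct orthonormal vectors $e_0,\dots,e_T$ while the method runs. Define

$$
W_t:={\rm span}\{e_0,\dots,e_t\},\qquad
U_t:=\bigcup_{i=0}^t\Big\{u\in W_i:\ |u|^2\le\frac1{2+\lambda i}\Big\}.
$$

*Step 1: the answers.* Given $z_t$, choose a unit vector $e_t$ orthogonal to $W_{t-1}$ and to $z_1,\dots,z_t$. Let $u_t$ maximize $z_t\cdot u$ over $U_{t-1}$, and set

$$
d_t:=u_t+\sqrt{1-|u_t|^2}\,e_t .
$$

Return a maximizer of $z_t\cdot d$ among $\pm d_1,\dots,\pm d_t$.

*Step 2: the loss.* Define $\zeta_0:=e_0$ and

$$
\zeta_t:=\zeta_{t-1}-\frac{\zeta_{t-1}\cdot u_t}{\sqrt{1-|u_t|^2}}\,e_t .
$$

Then $\zeta_t\cdot y=1$ and $\zeta_t\perp d_1,\dots,d_t$. With $J_t:=|\zeta_t|^2$, the Cauchy–Schwarz inequality gives $\mathcal L(F^{(t)})\ge1/J_t$.

For some $i<t$, we have $u_t\in W_i$ and $|u_t|^2\le(2+\lambda i)^{-1}$. Since $\zeta_{t-1}\cdot u_t=\zeta_i\cdot u_t$, it follows that

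$$
J_t\le J_{t-1}+\max_{i<t}\frac{J_i}{1+\lambda i}.
$$

The function $\psi(x):=(1+\mu x)^{1/\mu}$ is convex and satisfies $\psi(i)/(1+\lambda i)\le\psi'(i)$. Starting from $J_0=\psi(0)$, induction gives $J_t\le\psi(t-1)+\psi'(t-1)\le\psi(t)$. This proves the second assertion.

*Step 3: the corrections.* After the run, consider each $t\in\{0,\dots,T\}$ in turn. Put $r:=y-HF^{(t)}\in W_t\setminus\{0\}$ and $w:=\lceil2+\delta t\rceil$. Choose orthonormal $f_1,\dots,f_w$ that are orthogonal to all queries and to all vectors chosen so far. With their mean $\bar f$, set

$$
v_j:=\frac rw+\frac{L|r|}{\sqrt w}(f_j-\bar f),\qquad j=1,\dots,w .
$$

These vectors sum to $r$. For coefficients $\alpha_j$ with mean $\bar\alpha$,

$$
\Big|\sum_j\alpha_jv_j\Big|^2=|r|^2\Big(\bar\alpha^2+\frac{L^2}w\sum_j(\alpha_j-\bar\alpha)^2\Big)\le L^2|r|^2\max_j\alpha_j^2 .
$$

We define $H$ by Lemma 4.1, listing first $d_1,\dots,d_T$ and then the vectors $v_j$ for all $t$. The first assertion follows.

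*Step 4: the answers are maximizers over all of $\mathcal D$.* Since $|v_j|^2=|r|^2(1+L^2(w-1))/w^2$, we have

$$
\frac{v_j}{|v_j|}=\frac{r}{|r|\sqrt{1+L^2(w-1)}}+f,\qquad f\perp z_1,\dots,z_T. \tag{4.1}
$$

The first summand belongs to $U_T$, because $r\in W_t$ and $1+L^2(w-1)\ge2+\lambda t$.

Now fix a query $z_t$. Every element of $\mathcal D$ other than $\pm d_1,\dots,\pm d_{t-1}$ has the form $u+f$ with $u\in U_T$ and $f\perp z_t$. The orthogonal projection $P$ onto $W_{t-1}$ maps $U_T$ into $U_{t-1}$. As $z_t\perp e_t,\dots,e_T$, we conclude

$$
z_t\cdot(u+f)=z_t\cdot Pu\le z_t\cdot u_t=z_t\cdot d_t .
$$

Hence the answers of Step 1 are valid. ∎

**Remark 4.3.** Theorem 3.2 bounds the loss using only correctability of the networks already produced. Theorem 4.2 excludes every such bound with $\gamma<\min\{1,L^2\delta\}$.

The benchmark exponent $\beta$ cannot be lowered either. Take an orthonormal dictionary $e_0,\dots,e_{2T}$ and $y=e_0+\tau(2T)^{-1/2}\sum_{i\ge1}e_i$ with $\tau^2=T^{-1/\beta}$. Every least-squares fit is correctable with $L=1$, $\delta=0$, and $M=3$: correct the coordinate $e_0$ if $\varepsilon\ge\tau^2$, and all coordinates otherwise. Yet any $T$ blocks leave a loss of at least $T^{-1/\beta}/2$.

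### 4.2. Coarsening does not restore the rate

In [4], optimality is achieved by removing unnecessary degrees of freedom. The following example shows that this remedy fails here. It is also the building block of our hardness result.

In $\mathbb R^N$ with standard basis $e_1,\dots,e_N$, let $h:=e_1-\frac1N\mathbf 1$. We call the vectors $e_i-e_j$, $i\ne j$, *edges*.

**Lemma 4.4.** *Let $\mathcal D$ contain all normalized edges. Let $v=uh+E$, where $u\in\mathbb R$ and $E$ is a linear combination of at most $m$ edges. Then*

$$
\|v\|_{\mathcal D}\le\|v\|_{\ell^1}/\sqrt2\le\sqrt{2(m+1_{u\ne0})}\;|v|. \tag{4.2}
$$

*If $m+1\le N/2$, then also*

$$
|v|^2\ge\frac{u^2}{4(m+1)}. \tag{4.3}
$$

*Proof.* The entries of $v$ sum to zero. Matching its positive and negative parts writes $v$ as a non-negative combination of edges with total coefficient $\|v\|_{\ell^1}/2$. Edges have length $\sqrt2$, which gives the first inequality.

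By symmetry, assume $u\ge0$. The edges used in $E$ form a graph on $N$ vertices with at least $N-m$ components, and the entries of $E$ sum to zero on each component. Hence $v$ has a non-positive entry in every component that does not contain vertex $1$. If $u=0$, it has one in every component. Thus $v$ has at most $m+1_{u\ne0}$ positive entries. Their sum is $\|v\|_{\ell^1}/2$, so Cauchy–Schwarz gives (4.2).

The component of vertex $1$ has at most $m+1\le N/2$ vertices. The entries of $v$ on it therefore sum to at least $u/2$, which implies (4.3). ∎

**Proposition 4.5.** *Let $L\ge1$, $L^2\delta\ge2$, and $N,Q\ge2$. Consider a deterministic method that makes at most $Q$ queries as in Section 4.1 and forms at most $Q$ networks from the returned blocks, where only the retained blocks count towards the size. There is a training problem, with a choice of maximizers, for which each of these networks $F$ has an $L$-stable correction of size at most $3+\delta s(F)$ with zero loss, while*

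$$
\mathcal L(F)\ge\frac{\mathcal L_0}{4(s(F)+1)}\quad\text{whenever }s(F)+1\le N/2 .
$$

*Proof.* Embed $\mathbb R^N$ in a sufficiently large $\mathbb R^n$, set $y=h$, and answer each query with a best normalized edge. The lower bound follows from (4.3) and $|h|\le1$.

For each non-zero residual $r=y-HF$, add the vectors of Step 3 above with $w=\lceil2+\delta s(F)\rceil$. Since $1+L^2(w-1)\ge2(s(F)+1)$, estimate (4.2) shows that the first summand in (4.1) has $\ell^1$-norm at most $\sqrt2$. It therefore lies in the convex hull of the normalized edges, and all answers remain maximizers. ∎

### 4.3. Faster rates are NP-hard

We now allow the algorithm to inspect the entire problem. An instance consists of an integer $M$ and rational vectors $y,v_1,\dots,v_p$, with $H$ from Lemma 4.1.

We use the following result of [3], in the form given in [1]. For every fixed $R>1$, given $A\in\{0,1\}^{q\times p'}$ without zero columns and $1\le k\le p'$, it is NP-hard to distinguish between these cases:

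- **(Y)** At most $k$ columns of $A$ sum to $\mathbf 1$.
- **(N)** Any choice of at most $Rk$ columns has a common zero row.

**Theorem 4.6.** *Fix $L>\sqrt2$ and $0<\varepsilon<1/16$. Consider instances that satisfy*

$$
\|y-HF\|_{\mathcal D}\le L\sqrt{M+s(F)}\;|y-HF|\quad\text{for every sum of blocks }F. \tag{4.4}
$$

*Among these, it is NP-hard to distinguish between the following cases:*

- *(a) Some sum of $M$ blocks has zero loss.*
- *(b) Every sum of at most $M/(32\varepsilon)$ blocks has loss greater than $\varepsilon\mathcal L_0$.*

The proof weights the covering constraints geometrically. As in the passage to an initial subspace in Gröbner theory, this moves the span of any $t$ columns close to a coordinate subspace of dimension at most $t$. There, Lemma 4.4 applies.

*Proof.* *Step 1: construction.* Put $R:=1/(16\varepsilon)$ and $M:=k+1$. Fix $\eta>0$ with $\sqrt2(1+2\eta)\le L$. Choose integers

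$$
N\ge\max\Big\{2(Rk+1),\ 2+\frac{4(q+k)}{L^2-2}\Big\},\qquad
\omega\ge\max\Big\{k,\ \frac{2q^2\,q!\,\sqrt{2N}}{\eta}\Big\}
$$

such that $N$ and $\log\omega$ are polynomially bounded. With $\Omega:={\rm diag}(\omega,\omega^2,\dots,\omega^q)$, let

$$
B:=\begin{pmatrix}\Omega A&-\Omega\mathbf 1_q\\0&\mathbf 1_k\end{pmatrix},\qquad b:=\begin{pmatrix}0\\\mathbf 1_k\end{pmatrix}.
$$

We identify $\mathbb R^n$ with the $(q+k)\times N$ matrices and set $y:=bh^\top$. Thus $\mathcal L_0\le k$. The vectors $v_j$ are the matrices $B_jh^\top$, where $B_j$ is a column of $B$, and all matrices that have an edge in one row and vanish elsewhere. This instance can be written down in polynomial time.

If $F$ is a sum of $t$ blocks, its residual $r:=y-HF$ has rows

$$
r_i=u_ih+E_i,\qquad u=b-B\xi,\qquad \#{\rm supp}\,\xi+\sum_im_i\le t,
$$

where $E_i$ is a combination of $m_i$ edges.

*Step 2: proof of (4.4).* If $t+1>N/2$, then $2(q+k)\le(L^2-2)t$. Applying (4.2) in each row and using Cauchy–Schwarz, we get

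$$
\|r\|_{\mathcal D}\le\sqrt{2(t+q+k)}\,|r|\le L\sqrt t\,|r| .
$$

Now let $t+1\le N/2$. Then (4.3) gives $|u_i|\le\sqrt{2N}\,|r|$ for all $i$. Let $a_1,\dots,a_q$ be the rows of $(A,-\mathbf 1_q)$, restricted to the support of $\xi$, so that $u_i=-\omega^ia_i\cdot\xi$ for $i\le q$. Define

$$
I:=\{i\le q:\ a_i\notin{\rm span}\{a_{i+1},\dots,a_q\}\}.
$$

The rows indexed by $I$ are linearly independent, and hence $\#I\le\#{\rm supp}\,\xi$. Each remaining row can be written as $a_i=\sum_{j\in I,\,j>i}c_ja_j$. All entries of the rows belong to $\{0,\pm1\}$, so Cramer's rule gives $|c_j|\le q!$. For $i\le q$ with $i\notin I$, we conclude

$$
|u_i|\le\sum_{j\in I,\,j>i}|c_j|\,\omega^{i-j}|u_j|\le\frac{q\,q!\,\sqrt{2N}}{\omega}|r|\le\frac{\eta}{2q}|r| .
$$

Let $r'$ have the rows $u_ih$ for these indices and vanish elsewhere. Since $\|h\|_{\ell^1}\le2$, we have $\|r'\|_{\ell^1}\le\eta|r|$. Therefore both $|r'|$ and $\|r'\|_{\mathcal D}$ are at most $\eta|r|$.

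In $r-r'$, at most $\#I+k$ rows have a non-zero coefficient of $h$. Thus (4.2) and Cauchy–Schwarz yield

$$
\|r\|_{\mathcal D}\le\sqrt{2(t+k)}\,|r-r'|+\eta|r|\le\sqrt2(1+2\eta)\sqrt{t+k}\,|r| .
$$

This proves (4.4).

*Step 3: the gap.* In case (Y), the exact cover together with the last column of $B$ sums to $b$. This gives (a).

In case (N), let $t\le M/(32\varepsilon)\le Rk$, so that $t+1\le N/2$. Let $\tau$ be the last entry of $\xi$. The selected columns of $A$ have a common zero row $i$, for which $|u_i|=\omega^i|\tau|\ge k|\tau|$. The last $k$ entries of $u$ equal $1-\tau$. By (4.3) and the inequality between the harmonic and arithmetic means,

$$
|r|^2\ge\frac{k^2\tau^2}{4(t+1)}+\sum_{i>q}\frac{(1-\tau)^2}{4(m_i+1)}
\ge\frac{k^2(\tau^2+(1-\tau)^2)}{4(t+k)}\ge\frac{k}{8(R+1)} .
$$

Since $R>1$, the right-hand side exceeds $k/(16R)\ge\varepsilon\mathcal L_0$. This gives (b). ∎

**Corollary 4.7.** *Let $\delta=1$, $L>\sqrt2$, $\beta>0$, $C>0$, and $\gamma<1$. Unless ${\rm P}={\rm NP}$, no polynomial-time algorithm always returns a sum of at most $CM\varepsilon^{-\gamma}$ blocks with loss at most $\varepsilon\mathcal L_0$, even under the promise that every sum of blocks is correctable.*

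*Proof.* Fix a rational $0<\varepsilon<1/16$ with $C\varepsilon^{-\gamma}\le1/(32\varepsilon)$. In case (a), let $\widetilde G$ be a zero-loss network of size $M$. By (4.4), $\widetilde G-F$ is an admissible correction of every sum of blocks $F$. The promise therefore holds, and the algorithm must succeed. In case (b), the required output does not exist. Running the algorithm up to its time bound and checking the output separates the two cases. ∎

The linear dependence on $M$ in Corollary 4.7 is that of (3.2), and also that of [10, Theorem 3.10] when $\widetilde\beta=\beta$.

## 5. Optimal rates with skip connections

The lower bounds rely on $\delta>0$, that is, on the cost of undoing the current network. For piecewise affine approximation, a small change of architecture removes this cost. Consider the least-squares loss

$$
\mathcal L(F)=\sum_{i=1}^n\nu_i|y_i-F(x_i)|^2,\qquad\nu_i\geq0.
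$$

A *cell* is an intersection of $w_0+1$ closed half-spaces. An *$m$-piece function* is a sum $\sum_{j=1}^m1_{S_j}p_j$ with affine functions $p_j$ and cells $S_j$ such that each data point lies in exactly one cell. On the data, this includes all continuous piecewise affine functions on any mesh of $m$ simplices that fills a convex polytope containing the data. No shape regularity is required. If data points lie on faces, dilate the mesh slightly about a generic interior point and keep the $p_j$.

We take $\chi^\star=(w_0+1,w_0+3,2,1)$ and modify Algorithm 2.1 so that the blocks attached in stage $\ell$ receive the input $(x,F_\ell(x))$.

**Theorem 5.1.** *Let $\beta>0$ and $M\ge1$. Assume that for each $0<\varepsilon\le1$ there is an $m$-piece function with $m\le M\varepsilon^{-\beta}$ and loss at most $\varepsilon\mathcal L_0$. Then the modified algorithm, started from zero with any $0<\kappa<1$, reaches loss $\varepsilon\mathcal L_0$ with at most $CM\varepsilon^{-\beta}$ blocks and depth at most $C(1+|\log\varepsilon|)$. The constant $C$ depends only on $\beta$ and $\kappa$.*

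*Proof.* Let $S=\{l_0\le0,\dots,l_{w_0}\le0\}$ be a cell with affine $l_i$. Let $p$ be affine and $c\in\mathbb R$. Set $a(x,t):=p(x)-ct$ and $\psi(x):=\sum_i\phi(l_i(x))$. Since $a=\phi(a)-\phi(-a)$, the function

$$
g(x,t):=\phi\big(a(x,t)-K\psi(x)\big)-\phi\big(-a(x,t)-K\psi(x)\big)
$$

is a block. The function $\psi$ vanishes on $S$ and is positive elsewhere. For sufficiently large $K$, we therefore have

$$
g(x_i,F_\ell(x_i))=1_S(x_i)\big(p(x_i)-cF_\ell(x_i)\big),\qquad i=1,\dots,n. \tag{5.1}
$$

Given an $m$-piece function, let $G$ be the sum of the blocks (5.1) for its pairs $(S_j,p_j)$, with $c=1$. Then $F_\ell+G$ agrees with this function on the data. The summands of $G$ have disjoint supports on the data, so $G$ is $1$-stable. Hence every $F_\ell$ is correctable with $L=1$ and $\delta=0$.

The proof of Theorem 3.2 allows the set of blocks to change between stages. Since $\beta_\kappa=0$, it gives (3.2) with $\gamma=\beta$. Finally, there are at most $1+|\log\varepsilon|/|\log\kappa|$ stages, and each increases the depth by a constant. ∎

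**Remark 5.2.** The proof remains valid if Step (2a) searches only over the blocks (5.1). For fixed $w_0$, cells cut out $O(n^{w_0(w_0+1)})$ subsets of the data, which can be enumerated in polynomial time. For each subset, the best block is obtained from a least-squares problem with $w_0+2$ unknowns. In fixed dimension, the search can thus be carried out exactly with polynomially many arithmetic operations.
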